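\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gbw}{\gamma_{\mathrm{bw}}}
\newcommand{\ddeg}{d_{\mathrm{deg}}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\labelenumi}{\upshape(\arabic{enumi})}

\title{Reaching Blackwell Optimality:\\ The Smoothed Complexity of Exact Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
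A Blackwell optimal policy of a communicating Markov decision process can be certified from samples only if the Bellman optimal policy is unique. The other instances are called degenerate, and certification is arbitrarily expensive near them. We determine how often this obstruction occurs. Fix any kernel of diameter $D$ and draw the mean rewards independently, with densities at most $\phi$. With probability $1-\eta$, a learner that follows one trajectory and knows neither $D$ nor $\phi$ certifies the exact Blackwell optimal policy, at confidence $1-\delta$, within $D^2\phi^2(D+\phi)\eta^{-2}\log(1/\delta)$ steps. This bound omits logarithms and a polynomial in the number of state-action pairs. Up to the same factors, the probability of being $\epsilon$-close to degeneracy is at most $(D\phi)^{3/2}\epsilon$, and so is the probability that the Blackwell discount factor exceeds $1-\epsilon$. All three rates are attained, up to logarithms, by instances of logarithmic size.
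\end{abstract}

\section{INTRODUCTION}

Some policies are optimal although no amount of data can show it. \citet{BT25} proved that a Blackwell optimal policy can be certified in finite time exactly when the Bellman optimal policy is unique. They left open how long this takes. A finite time can be very long, even when every action gap is large.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,main/.style={draw,circle}]
\node[main] (u) at (0,0) {$u$};
\node[main] (s) at (3,0) {$s$};
\node[main] (o) at (6,0) {$o$};
\draw[->] (u) to (s);
\draw[->,dashed] (u) to[bend right=25] (o);
\draw[->,dotted] (s) to node[above] {$1/K$} (o);
\draw[->] (s) to[loop above] node {$\frac12+\theta$} (s);
\draw[->] (o) to[loop above] node {$\frac12$} (o);
\end{tikzpicture}
\caption{At $u$, two actions of equal reward lead to $s$ and to $o$. Loops are labelled by mean rewards, and $s$ leaks to $o$ with probability $1/K$. Costly actions that make the model communicating are not drawn.}
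\label{fig:well}
\end{figure}

Consider Figure~\ref{fig:well}. Both choices at $u$ have gain $\frac12$, and the detour through $s$ adds $K\theta$ to the bias. For $\theta=1/K$, the action gap is $1$. Yet a change of $1/K$ in one reward creates a tie, so about $K^2$ noisy samples are needed to settle the choice. Moreover, $K$ can be huge in a model of small diameter.

This example is finely tuned: a random $\theta$ is rarely that close to $0$. In a large model, however, the rewards also decide which slow regions the optimal policy visits. Every policy has its own ties to avoid, and there are exponentially many policies.

So, how close to a tie is a typical model?

We answer this question in the sense of smoothed analysis. An adversary chooses the kernel freely, but controls each mean reward only up to a precision $1/\phi$. We show that Blackwell optimality can then be certified in polynomially many steps, with no assumption on mixing times, gaps or smallest transition probabilities. We also find the exact exponents in $\phi$ and in the diameter. They are larger than action gaps suggest, because a model can fold one slow comparison into many near-ties.

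\section{PRELIMINARIES}

Throughout, $c$ and $C$ are positive universal constants whose values may change between statements.

\subsection{MDPs, Bellman and Blackwell Optimalities}

A model has $S\ge2$ states and a set $\Z$ of $m>S$ state-action pairs. The state of the pair $z$ is $s_z$. Playing $z$ yields a reward in $[0,1]$ of mean $r(z)$ and a next state of law $p(z)$. We write $M=(p,r)$. Auxiliary reward vectors may be arbitrary elements of $\RR^{\Z}$. Policies are deterministic and stationary unless stated otherwise, and $z\in\pi$ means that $\pi$ plays $z$. A policy is \textbf{unichain} if it has a single recurrent class.

The \textbf{diameter} $D(p)$ is the maximum over $s\neq s'$ of the least expected number of steps needed to reach $s'$ from $s$. The model is \textbf{communicating} if $D(p)<\infty$. The distance between two models is $\max\{\|r-r'\|_\infty,\|p-p'\|\}$, where $\|p-p'\|:=\max_z\|p(z)-p'(z)\|_1$. For a function $u$ of the state, set
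\[
\spn(u):=\max u-\min u,\qquad \nabla_p u(z):=u(s_z)-p(z)u .
\]

A \textbf{Bellman solution} of $(p,r)$ consists of a scalar $g$ and a vector $h$ whose \textbf{gaps} $g+\nabla_ph(z)-r(z)$ are non-negative and vanish on at least one pair of each state. A policy is \textbf{greedy} for $(g,h)$ if all its pairs have zero gap. In a communicating model, a policy is \textbf{Bellman optimal} if its own gain and bias form a Bellman solution.

Let $V_\gamma(r)$ be the optimal value with discount factor $\gamma$. A policy is \textbf{Blackwell optimal} if it is $\gamma$-optimal for all $\gamma$ close enough to $1$ \citep{Bla62}. The \textbf{Blackwell discount factor} $\gbw(M)$ is the least $\gamma_0\ge 0$ such that, for all $\gamma\in(\gamma_0,1)$, every $\gamma$-optimal policy is Blackwell optimal.

We use the following classical facts \citep[Chapters 9 and 10]{Put94}. Blackwell optimal policies exist, and they are optimal for the gain and for the biases of all orders. In a communicating model they are Bellman optimal, so Bellman solutions exist for every reward vector.

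A communicating model is \textbf{degenerate} if it has several Bellman optimal policies. We write $\ddeg(M)$ for the distance from $M$ to the set of degenerate models.

\subsection{Fixed-Confidence Identification and Smoothed Instances}

A learner follows a single trajectory, without resets. After $\tau\le\infty$ steps, it stops and recommends a policy $\hat\pi$.

\begin{definition}
A learner is \textbf{$\delta$-probably correct} ($\delta$-PC) if, in every communicating model, $\PP(\tau<\infty\text{ and }\hat\pi\text{ is not Blackwell optimal})\le\delta$.
\end{definition}

\begin{definition}
A random vector $r\in[0,1]^{\Z}$ is \textbf{$\phi$-smooth} if its coordinates are independent and have densities bounded by $\phi$.
\end{definition}

For example, each mean reward may be uniform on an arbitrary subinterval of length $1/\phi$. The vector $r$ is drawn once, before learning starts, and the reward distributions with these means are arbitrary. Correctness is required on all communicating models. Smoothness is only used to bound the stopping time.

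\subsection{Related Works}

The instances on which Blackwell optimality can be certified were studied by \citet{BG23} for deterministic transitions and characterized by \citet{BT25}. The stopping time of the latter work is shown to be finite, without a rate. For discounted models, \citet{AGP21} give instance-dependent bounds on exact identification as $\delta\to0$. Much more is known about $\epsilon$-gain optimal policies \citep{TDK24,ZC26,Wan26}, but this criterion ignores transient losses.

In the worst case, $(1-\gbw)^{-1}$ can be exponential in the size of the model; see \citet{GP23,AGGK26} and their references. \citet{AGH18} show that the bias is unique for generic rewards, without a quantitative bound.

Smoothed analysis is due to \citet{ST04}, and we use the bounded-density model of \citet{BV06}. The closest work is that of \citet{LS24}, who bound a condition number and the Blackwell discount factor of smoothed \emph{deterministic} games; see also \citet{LS26,ACL26}. Following \citet{FS07}, they compare each reward with a threshold that depends only on the other rewards. We start from the same idea. It shows that action gaps are large, a fact that \citet{LWCGC20} also use for tie-breaking. With deterministic transitions, gaps are $O(S)$-Lipschitz in the rewards, so large gaps imply stability. Figure~\ref{fig:well} shows that this implication fails with stochastic transitions. In that setting, \citet{CY23} prove that policy iteration has superpolynomial smoothed complexity.

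\subsection{Contributions}

In Section~\ref{sec:smooth}, we bound the smoothed distance to degeneracy and the smoothed Blackwell discount factor, then state our main theorem on the sample complexity. In Section~\ref{sec:safe}, we describe the learner \texttt{SAFE}, whose stopping time is bounded on each instance by a condition number. In Section~\ref{sec:fold}, we prove matching lower bounds. The exponents of $D$, $\phi$, $\epsilon$ and $\eta$ are tight. We do not determine the optimal exponent of $m$.

\section{MOST MODELS ARE FAR FROM DEGENERACY}\label{sec:smooth}

\subsection{Contrasts and the Stability Radius}

Let $\pi$ be unichain. Its Poisson equation, $g+\nabla_ph(y)=r(y)$ for $y\in\pi$, determines $g$, and determines $h$ up to a constant. For $z\notin\pi$, the gap
\[
\Delta^\pi(z):=g+\nabla_ph(z)-r(z)=c_z\cdot r
\]
is therefore linear in $r$. We call $c_z\in\RR^\Z$ the \textbf{contrast} of $z$. It depends only on $p$ and $\pi$. In Figure~\ref{fig:well}, its norm is of order $K$.

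\begin{definition}
A policy $\pi$ is \textbf{strict} if it is unichain and $\Delta^\pi(z)>0$ for all $z\notin\pi$. In that case we set
\[
\Delta_{\min}:=\min_{z\notin\pi}\Delta^\pi(z),\qquad
\rho:=\min_{z\notin\pi}\frac{\Delta^\pi(z)}{\|c_z\|_1},\qquad
\kappa:=\frac{D(p)}{\min\{1,\Delta_{\min}\}}+\frac1\rho .
\]
If no policy is strict, we set $\Delta_{\min}=\rho=0$ and $\kappa=\infty$.
\end{definition}

A strict policy is the unique Bellman optimal policy (Lemma~\ref{lem:strict}), hence the unique Blackwell optimal policy. It stays strict when each reward moves by less than the \textbf{radius} $\rho$. The radius also controls changes of the kernel.

\begin{proposition}\label{prop:dist}
If $D(p)\le D$, then $\ddeg(M)\ge\rho/(2D)$.
\end{proposition}

\subsection{The Radius of a Smoothed Model}

\begin{theorem}\label{thm:tails}
Fix a kernel $p$, let $r$ be $\phi$-smooth and let $\epsilon\in(0,\frac12]$.
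\begin{enumerate}
\item If $D(p)\le D$, then $\PP(\Delta_{\min}\le\epsilon)\le m\phi\epsilon$ and
\[
\PP(\rho<\epsilon)\le 9m^2\epsilon\sqrt{D\phi^3\log(6D/\epsilon)} .
\]
\item If $D(p)\le D$, then $\PP(\ddeg<\epsilon)\le18m^2(D\phi)^{3/2}\epsilon\sqrt{\log(3/\epsilon)}$.
\item For every kernel, communicating or not, and every $H\ge1$,
\[
\PP\big(1-\gbw<\epsilon\text{ and some Bellman solution has }\spn(h)\le H\big)
\le7m^2(H\phi)^{3/2}\epsilon\sqrt{\log(6/\epsilon)} .
\]
If $p$ is communicating, the span condition always holds with $H=D(p)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A pair $z$ is suboptimal when $r(z)$ lies below a threshold $\theta_z$ that depends on the other rewards. The gradient of $\theta_z$ gives the contrast. The danger is that $\theta_z$ oscillates quickly around $r(z)$ when another reward $r(y)$ varies. We introduce a small discount and use the value of the state $s_y$ as the variable in place of $r(y)$. In this variable, $\theta_z$ is a difference of two concave non-decreasing functions, each of range $O(D)$. Monotonicity alone would allow $D\phi$ oscillations of height $1/\phi$. Concavity allows only about $\sqrt{D\phi}$ of them. The proof is in Appendix~\ref{app:smooth}.
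\end{proof}

\subsection{The Smoothed Sample Complexity}

We can now state the main result.

\begin{tcolorbox}[colback=black!10,boxrule=0pt,leftrule=0.5mm,arc=0pt]
\begin{theorem}[Smoothed complexity of Blackwell optimality]\label{thm:main}
\leavevmode
\begin{enumerate}
\item For every $\delta\in(0,1)$, there is a $\delta$-PC learner with the following property. Let $D(p)\le D$, let $r$ be $\phi$-smooth and let $\eta\in(0,1)$. With probability at least $1-\eta$ over $r$, the learner returns the Blackwell optimal policy within
\[
C\,m^3S^2\,\frac{D^2\phi^2\big(D+m^2\phi\log\frac{mD\phi}{\eta}\big)}{\eta^2}\,\log\frac{mD\phi}{\eta\delta}
\]
steps, with probability at least $1-\delta$. It does not know $D$, $\phi$ or $\eta$.
\item For all $D,\phi\ge C$, there are a kernel with $D(p)\le D$ and $m\le C\log(D\phi)$, and a $\phi$-smooth $r$, with the following property. Let $0<\eta\le\frac15$ and $0<\delta\le\frac1{100}$. With probability at least $\eta$ over $r$, every $\delta$-PC learner uses more than
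\[
c\,\frac{D^2\phi^2(D+\phi)}{\eta^2\log(D\phi)}\,\log\frac1\delta
\]
steps, with probability at least $\frac12$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The instance in (2) has logarithmic size, so the two bounds agree on it up to logarithms. It does not depend on $\eta$. Hence the stopping time has infinite mean over $r$, and the upper bound has to be stated in probability.

The theorem also applies, through a small perturbation, to every communicating model. Given $\epsilon\in(0,1]$, a learner may draw independent uniform variables $U(z)\in[0,1]$ and replace each reward $R$ observed at $z$ with $(1-\epsilon)R+\epsilon U(z)$. The new means are $\epsilon^{-1}$-smooth. In polynomially many steps, the learner then certifies an exact Blackwell optimal policy for mean rewards within $\epsilon$ of the true ones.

The next two sections establish the two halves of Theorem~\ref{thm:main}.

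\section{CERTIFYING A STRICT POLICY}\label{sec:safe}

One could estimate the whole model to accuracy $\ddeg(M)$, but this would miss the optimal rate. Pairs that are hard to visit need less accuracy, because they have a small share in every contrast.

\subsection{Safe Policies Survive Estimation Errors}

Fix $d\ge1$, which stands for a bound on the diameter. We need three notions.
\begin{itemize}
\item A policy is \textbf{$t$-safe} if it is unichain and $\Delta^\pi(z)\ge t(d+\|c_z\|_1)$ for all $z\notin\pi$.
\item A vector $w\in\RR_+^\Z$ is a \textbf{profile} of a kernel $q$ if, for every pair $y$, some $f_y$ satisfies $\spn(f_y)\le d\,w(y)$ and $\one_y\le2w(y)+\nabla_qf_y$ on $\Z$. Here $\one_y$ is the indicator of $y$. Thus $2w(y)$ bounds the long-run frequency of $y$.
\item Two models $(q,r)$ and $(q',r')$ are \textbf{$\beta$-close}, for $\beta\in\RR_+^\Z$, if for all $y$,
\[
(r(y)-r'(y))^2\le\beta_y\quad\text{and}\quad\sum_s\Big(\sqrt{q(s|y)}-\sqrt{q'(s|y)}\Big)^2\le\beta_y .
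\]
\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $(q,r)$ and $(q',r')$ be $\beta$-close models. Assume that $D(q')\le d$ and that $w$ is a profile of $q$. Let $0<t\le1/d$ satisfy $t^2\ge2000\,Sd\max_y\beta_yw(y)$. Then every $2t$-safe policy of $(q,r)$ is $t$-safe in $(q',r')$.
\end{lemma}

\begin{proof}[Proof Sketch]
A contrast is a signed flow, and its entrywise absolute value is still a flow up to a source of bounded mass. This gives $|c_z(y)|\lesssim w(y)(d+\|c_z\|_1)$. It also lets variances telescope, as in the total variance argument of \citet{AMK13}, even when the contrast results from heavy cancellations.
\end{proof}

\subsection{The Learner and Its Stopping Time}

Let $N(y)$ be the current number of visits to $y$, and let $\hat M=(\hat p,\hat r)$ be the current empirical model. Set
\[
L(n):=\log(16mSn^2/\delta),\qquad\beta(n):=S\,L(n)/n ,
\]
and let $n_d$ be the least positive integer with $\beta(n_d)\le(8d)^{-2}$. The learner \texttt{SAFE} (Survey And Flow-weighted Estimation) has three steps.

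\begin{enumerate}
\item \textbf{Survey.} For $d=2,4,8,\dots$, call $y$ \emph{known} if $N(y)\ge n_d$. While some pair is unknown, and for at most $4mn_d$ episodes, play $d$ steps of the time-dependent policy that maximizes, under $\hat p$, the probability of playing an unknown pair during these steps. If all pairs are then known and $D(\hat p)\le d/2$, freeze $d$ and $\bar p:=\hat p$, and go to step (2).
\item \textbf{Plan.} For each $y$, compute a Bellman solution $(w(y),f_y)$ of $(\bar p,\one_y)$ and a greedy policy $\pi_y$.
\item \textbf{Estimate.} For $n=1,2,4,\dots$, play each $\pi_y$ for $n$ steps, then set
\[
t:=\Big(2000\,Sd\max_y\beta(N(y))\,w(y)\Big)^{1/2}.
\]
If $t\le1/d$ and $\hat M$ has a $2t$-safe policy, stop and return it.
\end{enumerate}

The survey is the known-pair method of \citet{KS02}, combined with a doubling estimate of the diameter as in \citet{TDK24}. Using one exploration policy per target comes from reward-free learning \citep{JKSY20}. \citet{Wan26} also adapts sample counts to feasible flows.

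The computations are tractable. They consist of finite-horizon planning, linear programs, linear systems, and the computation of Blackwell optimal policies, which takes polynomial time on rational inputs \citep{GP23}. Only the Blackwell optimal policy of $\hat M$ needs to be tested for safety.

\begin{proposition}\label{prop:safe}
\texttt{\upshape SAFE} is $\delta$-PC. On every communicating model with $\kappa<\infty$, with probability at least $1-\delta$, it returns the strict policy within $C\,mS^2D(p)\,\kappa^2\log(m\kappa/\delta)$ steps.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\Lambda:=\log(mD\phi/\eta)\ge1$ and $\epsilon:=\eta/(100m^2\sqrt{D\phi^3\Lambda})$. Then $\log(6D/\epsilon)\le9\Lambda$. By Theorem~\ref{thm:tails}(1), with probability at least $1-\eta$, we have $\rho\ge\epsilon$ and $\Delta_{\min}\ge\eta/(2m\phi)$. On this event,
\[
\kappa\le\big(2mD\phi+100m^2\sqrt{D\phi^3\Lambda}\big)/\eta ,
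\]
and Proposition~\ref{prop:safe} gives the bound.
\end{proof}

\section{FOLDING MDPS AND LOWER BOUNDS}\label{sec:fold}

The term $D^3\phi^2$ in Theorem~\ref{thm:main} has a familiar cause. One must resolve a gap of order $1/\phi$ from samples that have variance $D^2$ and cost $D$ steps each. The term $D^2\phi^3$ and the exponent $3/2$ have another cause, which we call \emph{folding}.

Suppose that two options have values $A$ and $B$, and let $G:=A-B$. Add a state that chooses between them, and another that averages them and collects a bonus $a$. The values of the new states differ by
\[
\max\{A,B\}-\Big(\frac{A+B}2+a\Big)=\frac{|G|}2-a .
\]
For a suitable $a$, this map doubles the number of zeros and divides the amplitude by $4$. Its iterates are the sawtooth functions used to study deep networks \citep{Tel16,Yar17}. Similar chains of choices and averages appear in lower bounds for policy iteration \citep{MC94}.

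We feed the chain with the slow state of Figure~\ref{fig:well}, taking $K$ of order $D\phi$. The input then has amplitude of order $D$. We fold until the amplitude reaches the noise level $1/\phi$, which creates about $\sqrt{D\phi}$ ties with $O(\log(D\phi))$ states.

\begin{theorem}\label{thm:fold}
Let $D\ge C$ and $\phi\ge C\log D$. There are a kernel with $D(p)\le D$ and $m\le C\log(D\phi)$, and a $\phi$-smooth $r$, such that for all $\epsilon>0$,
\[
\min\big\{\PP(\ddeg\le\epsilon),\ \PP(1-\gbw\le\epsilon)\big\}\ \ge\ c\min\Big\{1,\frac{(D\phi)^{3/2}\epsilon}{\sqrt{\log(D\phi)}}\Big\}.
\]
\end{theorem}

To bound the sample complexity, we split the slow state into two states that swap at a rate of order $1/D$. Its average reward must be known to accuracy $1/(\phi\sqrt{D\phi})$, which then takes $D\cdot D\phi^3$ steps. Appendix~\ref{app:fold} proves Theorems~\ref{thm:fold} and~\ref{thm:main}(2). The alternative models differ only in their kernels, so the lower bound holds even when the rewards are known.

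\section{CONCLUSION}

Degeneracy rules out a worst-case bound on the cost of certifying Blackwell optimality. For every communicating kernel, however, most reward vectors have polynomial cost, and we have found the optimal dependence on the diameter and on the amount of randomness.

Two questions remain. One is the optimal dependence on the number of pairs. The other concerns models in which some rewards are equal by design. Our analysis does not cover them, and higher order biases can then decide the optimal policy.

\appendix

\section{PRELIMINARY TECHNICAL RESULTS}

We use the inequality $|(p(z)-p'(z))u|\le\frac12\|p-p'\|\spn(u)$ without further mention.

\subsection{Spans and Diameters}

\begin{lemma}\label{lem:span}
Let $D(p)\le D$.
\begin{enumerate}
\item Every Bellman solution of $(p,r)$ satisfies $\min r\le g\le\max r$, $-\nabla_ph\le g-\min r$ and $\spn(h)\le(g-\min r)D$.
\item If $r\in[0,1]^\Z$, then $\spn(V_\gamma(r))\le D$.
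\item If $\|p'-p\|\le1/D$, then $D(p')\le2D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $-\nabla_pu\le b$ on $\Z$, with $b\ge0$. Optional stopping along a fastest policy from $s$ to $s'$ gives $u(s')-u(s)\le bD$. Hence $\spn(u)\le bD$.

For (1), a pair of zero gap at a maximizer of $h$ gives $g\le\max r$, and any pair at a minimizer gives $g\ge\min r$. Since gaps are non-negative, we may take $b=g-\min r$. For (2), the discounted Bellman inequality gives $-\nabla_pV_\gamma\le(1-\gamma)pV_\gamma-r\le1$.

For (3), let $u\in[0,D]^S$ be the least expected time to reach a given target under $p$. Every other state has a pair with $\nabla_pu=1$, hence with $\nabla_{p'}u\ge\frac12$. Playing these pairs reaches the target under $p'$ in expected time at most $2D$.
\end{proof}

\subsection{Moving Perturbations to the Rewards}

Both statements below follow by comparing gaps. First,
\begin{equation}\label{eq:kernel}
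\text{a Bellman solution of }(p',r')\text{ is one of }\big(p,\ r'+(p'-p)h\big),\text{ with the same gaps.}
\end{equation}
Second, for $\lambda\in[0,1)$, call $(g,h)$ a \emph{$\lambda$-solution} for $r$ if the gaps $g+h(s_z)-(1-\lambda)p(z)h-r(z)$ are non-negative and vanish on a pair of each state. A $0$-solution is a Bellman solution. For $\lambda>0$, the condition says that $h+g/\lambda=V_{1-\lambda}(r)$, and the greedy policies are the $(1-\lambda)$-optimal ones. Then
\begin{equation}\label{eq:discount}
\text{a $\lambda$-solution for $r$ is a $\lambda'$-solution for }r+(\lambda'-\lambda)ph,\text{ with the same gaps.}
\end{equation}
Replacing $(g,h)$ with $(g+\lambda v,h-v)$ for a constant $v$ preserves the gaps. We may therefore \emph{center} any solution, so that $\|h\|_\infty=\frac12\spn(h)$.

\subsection{Contrasts and Strict Policies}

\begin{lemma}\label{lem:flow}
Let $\pi$ be unichain under $p$ and let $z\notin\pi$. Then $c_z$ is supported on $\pi\cup\{z\}$, $c_z(z)=-1$ and $\sum_yc_z(y)=0$. Moreover, for every $u$,
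\[
\Big|\sum_y|c_z(y)|\,\nabla_pu(y)\Big|\le3\spn(u).
\]
\end{lemma}

\begin{proof}
The first two claims follow from the definition. If $r=g+\nabla_pu$, then $(g,u)$ solves the Poisson equation and $\Delta^\pi(z)=0$. So $c_z$ is orthogonal to the constants and to every $\nabla_pu$.

Let $x(s):=c_z(s,\pi(s))$, let $P$ be the transition matrix of $\pi$, and let $\mu:=\one_{s_z}-p(z)$. Orthogonality to every $\nabla_pu$ reads $x=xP+\mu$. Hence $\omega:=|x|-|x|P$ satisfies $\omega\le|\mu|$ entrywise. The entries of $\omega$ sum to zero, and its positive part has mass at most $\|\mu\|_1\le2$. So $|\omega u|\le2\spn(u)$. The sum in the statement equals $\omega u+\nabla_pu(z)$.
\end{proof}

The first part of the next lemma is close to the uniqueness criterion of \citet{BT25}.

\begin{lemma}\label{lem:strict}
Let $r\in\RR^\Z$.
\begin{enumerate}
\item If $\pi$ is strict in $(p,r)$, it is the only greedy policy of every Bellman solution.
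\item Let $\epsilon>0$. Suppose that, whenever $\|r'-r\|_\infty\le\epsilon$, the policy $\pi$ is greedy for some Bellman solution of $(p,r')$. Then $\pi$ is unichain and $c_z\cdot r\ge\epsilon\|c_z\|_1$ for all $z\notin\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(g,h)$ solve the Poisson equation of $\pi$, with gaps $\Delta$. Let $(g',h')$ be a Bellman solution, with gaps $\Delta'$, and set $u:=h'-h$. Then $\Delta'-\Delta=g'-g+\nabla_pu$. Let $y\in\pi$ be the pair at a minimizer of $u$, and let $y'$ be a pair with $\Delta'(y')=0$ at a maximizer of $u$. We have
\[
0\le\Delta'(y)=g'-g+\nabla_pu(y)\le g'-g\le g'-g+\nabla_pu(y')=-\Delta(y')\le0 .
\]
So all terms vanish. In particular $y'\in\pi$, and both $\arg\min u$ and $\arg\max u$ are closed under $\pi$. These sets intersect because $\pi$ is unichain. Thus $u$ is constant and $\Delta'=\Delta$.

(2) All stationary distributions of a greedy policy have the same average reward $g$. Two distinct distributions cannot have this property for all $r'$ in a ball, so $\pi$ is unichain. Its gaps $c_z\cdot r'$ are then those of the Bellman solution, hence non-negative. Take $r'=r-\epsilon\operatorname{sign}(c_z)$.
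\end{proof}

\section{SMOOTHED STABILITY AND PROOFS OF SECTION~\ref{sec:smooth}}\label{app:smooth}

\subsection{Oscillations of a Difference of Concave Functions}

\begin{lemma}\label{lem:concave}
Let $F_1,F_2$ be concave, non-decreasing, piecewise affine functions on a compact interval $I$. Suppose that $0<\lambda\le F_1'+F_2'\le2$ and $\int_I(F_1'+F_2')\le B$. Let $\Theta:=F_1-F_2$. For every bounded non-negative $\psi\in L^2(\RR)$,
\[
\int_I|\Theta'|\,\psi(\Theta)\le\|\psi\|_2\sqrt{B\log(2e/\lambda)} .
\]
\end{lemma}

\begin{proof}
Let $k:=F_1'+F_2'$ and $\chi:=\Theta'/k\in[-1,1]$. By Cauchy--Schwarz, the square of the left side is at most $B\int_I\psi(\Theta)^2\Theta'\chi$.

Let $\Psi$ be the primitive of $\psi^2$ that satisfies $|\Psi|\le\frac12\|\psi\|_2^2$. The function $\chi$ is piecewise constant. Summation by parts gives
\[
\int_I\psi(\Theta)^2\Theta'\chi=\int_I(\Psi\circ\Theta)'\chi\le\tfrac12\|\psi\|_2^2\,\big(2+\mathrm{TV}(\chi)\big),
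\]
where $\mathrm{TV}$ denotes total variation. At a breakpoint, $k$ drops from $k_-$ to $k_+$. Neither $F_1'$ nor $F_2'$ increases there, so $|\Theta'_+-\Theta'_-|\le k_--k_+$. Therefore
\[
|\chi_+-\chi_-|\le\frac{|\Theta'_+-\Theta'_-|}{k_-}+|\Theta'_+|\Big(\frac1{k_+}-\frac1{k_-}\Big)\le2\Big(1-\frac{k_+}{k_-}\Big)\le2\log\frac{k_-}{k_+}.
\]
These bounds telescope, so $\mathrm{TV}(\chi)\le2\log(2/\lambda)$.
\end{proof}

\subsection{The Discounted Radius}

Fix any kernel $p$ and $\gamma=1-\lambda\in(0,1)$. Let $V^\pi$ be the discounted value of $\pi$. For $z\notin\pi$, the discounted gap $V^\pi(s_z)-\gamma p(z)V^\pi-r(z)$ is a linear form $c_z^\gamma\cdot r$ with $c_z^\gamma(z)=-1$. There are finitely many such forms. If $r$ is $\phi$-smooth, then almost surely none of them vanishes, so there is a unique $\gamma$-optimal policy $\pi$ and its gaps are positive. Set
\[
\rho_\gamma:=\min_{z\notin\pi}\ c_z^\gamma\cdot r/\|c_z^\gamma\|_1 .
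\]
Then $\pi$ is the only $\gamma$-optimal policy for every $r'$ with $\|r'-r\|_\infty<\rho_\gamma$.

\begin{proposition}\label{prop:discounted}
If $r$ is $\phi$-smooth, $H\ge1$ and $\epsilon>0$, then
\[
\PP\big(\rho_\gamma\le\epsilon,\ \spn(V_\gamma(r))\le H\big)\le m^2\epsilon\phi\sqrt{20H\phi\log(2e/\lambda)} .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: thresholds.} For a pair $z$, let $V^z$ be the optimal value after $r(z)$ is replaced with $0$. Set
\[
\theta_z:=V^z(s_z)-\gamma p(z)V^z,\qquad J_z:=\one\{\spn(V^z)\le H\}.
\]
Neither depends on $r(z)$, and $\theta_z$ is continuous and piecewise affine. Write $\partial_y$ for the derivative with respect to $r(y)$.

Suppose that $z\notin\pi$. Lowering $r(z)$ to $0$ keeps all gaps of $\pi$ positive, so $V^z=V^\pi$ on a neighbourhood of $r$. Hence $c_z^\gamma\cdot r=\theta_z-r(z)$ and $\|c_z^\gamma\|_1=1+\sum_{y\ne z}|\partial_y\theta_z|$. Up to a null set, the event in the statement implies that, for some $z$,
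\begin{equation}\label{eq:event}
J_z=1\quad\text{and}\quad0<\theta_z-r(z)\le\epsilon\Big(1+\sum_{y\ne z}|\partial_y\theta_z|\Big).
\end{equation}

Fix $z$, let $f$ be the density of $r(z)$, and let $\psi(\theta):=\sup_{t>0}t^{-1}\int_{\theta-t}^\theta f$. We have $\psi\le\phi$. The one-sided maximal inequality \citep{HL30} states that $\|\psi\|_2\le2\|f\|_2$, so $\|\psi\|_2\le2\sqrt\phi$. Conditioning on the rewards other than $r(z)$, we find that \eqref{eq:event} has probability at most
\begin{equation}\label{eq:flux}
\epsilon\phi+\epsilon\sum_{y\ne z}\EE\big[J_z\,|\partial_y\theta_z|\,\psi(\theta_z)\big].
\end{equation}

\emph{Step 2: a concave parametrization.} Fix $y\ne z$ and all rewards except $x:=r(y)\in[0,1]$. The function $u(x):=V^z(s_y)$ is continuous, non-decreasing and piecewise affine.

Stop the process when it reaches $s_y$, with a terminal payment $u$. Let $W_s(u)$ be the optimal discounted value of this problem from $s$, still with $r(z)=0$. In particular, $W_{s_y}(u)=u$. The function $W_s$ does not depend on $x$. It is a maximum of finitely many affine functions with slopes in $[0,1]$, one for each policy. By uniqueness of the solution of the discounted Bellman equations, $V^z(s)=W_s(u(x))$.

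Thus $\theta_z=\Theta(u(x))$, where $\Theta=F_1-F_2$ and
\[
F_1(u):=u-\gamma p(z)W(u),\qquad F_2(u):=u-W_{s_z}(u).
\]
Both functions are concave, with $F_1'\in[\lambda,1]$ and $F_2'\in[0,1]$.

\emph{Step 3: integration.} If $J_z=0$ for all $x$, there is nothing to bound. Otherwise, let $x_0$ and $x_1$ be the least and greatest $x\in[0,1]$ with $J_z=1$. At these two points,
\[
F_1=V^z(s_y)-p(z)V^z+\lambda p(z)V^z\in[-H,H+1],\qquad F_2\in[-H,H].
\]
So $F_1+F_2$ increases by at most $5H$ on $I:=[u(x_0),u(x_1)]$. The density of $x$ is at most $\phi$. By a change of variables and Lemma~\ref{lem:concave}, the expectation of $J_z|\partial_y\theta_z|\psi(\theta_z)$ over $x$ is at most
\[
\phi\int_I|\Theta'|\,\psi(\Theta)\le\phi\sqrt{20H\phi\log(2e/\lambda)} .
\]
Insert this bound in \eqref{eq:flux} and sum over $z$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:dist} and Theorem~\ref{thm:tails}}

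\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Assume that $\rho>0$, and let $\pi$ be the strict policy. Since $c_z$ sums to zero, $c_z\cdot r=c_z\cdot(r-\frac12)\le\frac12\|c_z\|_1$. So $\rho\le\frac12$.

Let $(p',r')$ be a model at distance $\epsilon<\rho/(2D)$ from $M$. By Lemma~\ref{lem:span}, each of its Bellman solutions has span at most $2D$. By \eqref{eq:kernel}, this solution is also one for the kernel $p$ and a reward within $\epsilon+\epsilon D<\rho$ of $r$. The policy $\pi$ is strict for that reward, so it is the only greedy policy by Lemma~\ref{lem:strict}(1). Hence $(p',r')$ is not degenerate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
(1) Take $\lambda:=\epsilon/D$ and $\gamma:=1-\lambda$. Suppose that $\rho_\gamma>2\epsilon$, and let $\pi$ be the $\gamma$-optimal policy. Let $\|r'-r\|_\infty\le\epsilon$, and let $(g,h)$ be a centered Bellman solution of $(p,r')$. Lemma~\ref{lem:span} gives $\|h\|_\infty\le D$. By \eqref{eq:discount}, $(g,h)$ is a $\lambda$-solution for a reward within $2\epsilon$ of $r$, so $\pi$ is greedy for it. Lemma~\ref{lem:strict}(2) now gives $\rho\ge\epsilon$. Therefore $\PP(\rho<\epsilon)\le\PP(\rho_\gamma\le2\epsilon)$. We bound this by Proposition~\ref{prop:discounted} with $H=D$, using Lemma~\ref{lem:span}(2).

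Letting $\epsilon\to0$ shows that a strict policy exists almost surely. Fix all rewards except $r(z)$. A strict policy that avoids $z$ stays strict when $r(z)$ decreases. Since a model has at most one strict policy, all values of $r(z)$ for which a strict policy avoids $z$ yield the same policy. Its gap at $z$ is a constant minus $r(z)$, so it lies in $(0,\epsilon]$ with probability at most $\phi\epsilon$. A union bound over $z$ gives the claim on $\Delta_{\min}$.

(2) By Proposition~\ref{prop:dist}, $\PP(\ddeg<\epsilon)\le\PP(\rho<2D\epsilon)$. If $2D\epsilon\le\frac12$, apply (1). Otherwise the stated bound exceeds $1$.

(3) Let $(g,h)$ be a centered Bellman solution of span at most $H$. For $\lambda'\in(0,1)$, \eqref{eq:discount} gives $h+g/\lambda'=V_{1-\lambda'}(r+\lambda'ph)$. The optimal value is $1/\lambda'$-Lipschitz in the reward, so $\spn(V_{1-\lambda'}(r))\le2H$.

Let $\gamma:=1-\epsilon$ and suppose that $\rho_\gamma>\epsilon H$. For $0<\lambda'\le\epsilon$, a centered $\lambda'$-solution for $r$ is an $\epsilon$-solution for a reward within $\epsilon H$ of $r$. Its only greedy policy is thus the $\gamma$-optimal policy of $r$. Hence $\gbw\le\gamma$. We conclude by Proposition~\ref{prop:discounted}, applied with $\epsilon H$ and $2H$ in place of $\epsilon$ and $H$. The last sentence of (3) follows from Lemma~\ref{lem:span}(1).
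\end{proof}

\section{ANALYSIS OF \texttt{SAFE} AND PROOFS OF SECTION~\ref{sec:safe}}

\subsection{Proof of Lemma~\ref{lem:transfer}}

For $\beta$-close models and any $h$, we have
\begin{equation}\label{eq:hellinger}
\|q'(y)-q(y)\|_1\le2\sqrt{\beta_y},\qquad
|(q'(y)-q(y))h|\le2\sqrt{\beta_y\Var_{q(y)}(h)}+\beta_y\spn(h).
\end{equation}
Both bounds follow from Cauchy--Schwarz. For the second, write $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$ and integrate $h-q(y)h$.

Let $\pi$ be $2t$-safe in $(q,r)$. Let $b\in\RR^\Z$ equal $0$ on $\pi$ and $td$ elsewhere. Fix $\zeta$ with $\|\zeta\|_\infty\le t$. Let $(g,h)$ be a Bellman solution of $(q',r'+b+\zeta)$ with $\max h=0$. We show that $\pi$ is greedy for it.

These rewards lie in $[-1,3]$. By Lemma~\ref{lem:span}, $-\nabla_{q'}h\le4$ and $-4d\le h\le0$. Evaluating the profile inequality at $y$ gives $w(y)\ge1/(3d)$. Hence $\beta_y\le3t^2/(2000S)\le(4d)^{-2}$, and the first bound in \eqref{eq:hellinger} yields $-\nabla_qh\le5$.

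Fix $z\notin\pi$. Let $c_z$ be its contrast under $q$, and set $A:=d+\|c_z\|_1$. Sum the profile inequality of $y$ against $|c_z|$. By Lemma~\ref{lem:flow}, we obtain $|c_z(y)|\le3w(y)A$. Since $c_z$ has at most $S+1\le\frac32S$ non-zero entries,
\begin{equation}\label{eq:coverage}
\sum_y|c_z(y)|\beta_y\le\tfrac92SA\max_y\beta_yw(y)\le\frac{At^2}{400d}.
\end{equation}
Next,
\[
\Var_{q(y)}(h)=-\nabla_q(h^2)(y)+\big(-\nabla_qh(y)\big)\big(-h(s_y)-q(y)h\big)\le-\nabla_q(h^2)(y)+40d .
\]
We have $\spn(h^2)\le16d^2$, so Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:variance}
\sum_y|c_z(y)|\Var_{q(y)}(h)\le48d^2+40d\|c_z\|_1\le48dA .
\end{equation}
Let $e:=r'-r+(q'-q)h$. By \eqref{eq:hellinger}, \eqref{eq:coverage}, \eqref{eq:variance} and Cauchy--Schwarz,
\[
|c_z\cdot e|\le\sqrt{\frac{At^2}{400d}}\Big(\sqrt A+2\sqrt{48dA}\Big)+4d\cdot\frac{At^2}{400d}<tA .
\]
It follows that
\[
c_z\cdot(r+b+\zeta+e)>2tA-td-t\|c_z\|_1-tA=0 .
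\]
So $\pi$ is strict in $(q,r+b+\zeta+e)$. By \eqref{eq:kernel}, $(g,h)$ is a Bellman solution of this model with unchanged gaps. Hence $\pi$ is greedy for $(g,h)$ by Lemma~\ref{lem:strict}(1).

As $\zeta$ was arbitrary, Lemma~\ref{lem:strict}(2) applies to $(q',r'+b)$. Thus $\pi$ is unichain under $q'$, and its contrasts $c'_z$ under $q'$ satisfy $c'_z\cdot r'-td\ge t\|c'_z\|_1$. \qed

\subsection{Proof of Proposition~\ref{prop:safe}}

Write $D:=D(p)$. Note that $\beta(\cdot)$ is decreasing on $[1,\infty)$.

\paragraph{Concentration.}
Draw in advance an i.i.d.\ sequence of observations for each pair. Let $\mathcal E$ be the event that, for all $y$, $s$ and $n$, the estimates built from the first $n$ observations of $y$ satisfy
\[
(\hat r(y)-r(y))^2\le L(n)/n,\qquad\Big(\sqrt{\hat p(s|y)}-\sqrt{p(s|y)}\Big)^2\le L(n)/n .
\]
Each inequality fails with probability at most $2e^{-L(n)}$. This follows from Hoeffding's inequality, and from Chernoff's bound with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. A union bound gives $\PP(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, at all times after the survey, $M$ and $\hat M$ are $\beta$-close with $\beta_y=\beta(N(y))$.

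\paragraph{Correctness.}
Suppose that $\mathcal E$ holds and that the survey ends with the value $d$. Let $q$ be $p$ or any later value of $\hat p$. By \eqref{eq:hellinger}, $\|q-\bar p\|\le1/(2d)$. Since $D(\bar p)\le d/2$, Lemma~\ref{lem:span} gives $D(q)\le d$ and $\spn(f_y)\le w(y)d/2$. Hence $|(q-\bar p)f_y|\le w(y)/8$, and
\begin{equation}\label{eq:profile}
\one_y-\nabla_qf_y\le2w(y)\ \text{ on }\Z,\qquad \one_y-\nabla_qf_y\ge w(y)/2\ \text{ on }\pi_y .
\end{equation}
In particular, $w$ is a profile of both $p$ and $\hat p$. If the learner stops, apply Lemma~\ref{lem:transfer} from $\hat M$ to $M$. The output is $t$-safe in $M$, hence strict. So \texttt{SAFE} is $\delta$-PC.

\paragraph{Length of the survey.}
Suppose that the survey reaches the guess $d\in[4D,8D)$. Consider an episode that starts while some pair is unknown. By Markov's inequality, some policy plays an unknown pair within $d$ steps with probability at least $\frac34$ under $p$. For any policy, this probability depends only on the transitions of known pairs. On $\mathcal E$, these are estimated within total variation $1/(8d)$. By coupling, the probabilities under $p$ and $\hat p$ differ by at most $\frac18$. So, on $\mathcal E$, the episode plays an unknown pair with conditional probability at least $\frac12$ given the past.

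After $mn_d$ successful episodes, all pairs are known. By the Azuma--Hoeffding inequality, the probability that $\mathcal E$ holds and $4mn_d$ episodes do not suffice is at most $e^{-mn_d/2}\le\delta/4$. Once all pairs are known, Lemma~\ref{lem:span}(3) gives $D(\hat p)\le2D\le d/2$.

Outside these failure events, the survey therefore ends with $d<8D$. Its length is at most $\sum_{d<8D}4mn_dd\le CmSD^3\log(mD/\delta)$, where $d$ ranges over powers of two.

\paragraph{Length of the estimation.}
Assume that $\kappa<\infty$. Let $n$ be the least power of two such that
\[
n\ge2048D^2\log(4m/\delta)\quad\text{and}\quad 64000\,S^2D\,L(n)/n\le(32\kappa)^{-2}.
\]
Since $\kappa\ge D$, we have $n\le CS^2D\kappa^2\log(m\kappa/\delta)$.

Suppose that round $n$ is reached. Let $Z_1,\dots,Z_n$ be the pairs played by $\pi_y$ in this round, and let $X_1,\dots,X_{n+1}$ be the visited states. Summing the second inequality of \eqref{eq:profile} with $q=p$ gives
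\[
N(y)\ge\frac{nw(y)}2-d\,w(y)+\sum_{i=1}^n\big(f_y(X_{i+1})-p(Z_i)f_y\big).
\]
Each martingale increment lies in an interval of length $d\,w(y)$. So the last sum is below $-nw(y)/8$ with probability at most $e^{-n/(32d^2)}\le\delta/(4m)$. Except with probability $\delta/4$, we get $N(y)\ge nw(y)/4\ge1$ for all $y$, where we used $w(y)\ge1/(3d)$.

Since $w(y)\le1$, it follows that $\beta(N(y))w(y)\le4SL(n)/n$. Hence $t\le1/(32\kappa)$. This implies $2t\le1/d$. Also, the strict policy $\pi$ of $M$ satisfies $d+\|c_z\|_1\le8\kappa\Delta^\pi(z)$, so it is $4t$-safe. Lemma~\ref{lem:transfer}, applied from $M$ to $\hat M$ with $2t$ in place of $t$, shows that $\pi$ is $2t$-safe in $\hat M$. The learner stops.

The estimation thus lasts at most $2mn$ steps. The total failure probability is at most $\delta$, and the length of the survey is within the stated bound because $\kappa\ge D$. \qed

\section{FOLDING AND PROOFS OF SECTION~\ref{sec:fold}}\label{app:fold}

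\subsection{The Folding Model}

Assume that $D\ge C$ and $\phi\ge C\log D$, with $C$ large. Set
\[
\sigma:=1/\phi,\qquad R:=D/25,\qquad K:=R\phi .
\]
Let $k$ be the largest integer with $12k4^k\le K$. Then $R\ge2$, $2\le k\le\phi/24$ and
\begin{equation}\label{eq:k}
c\,\frac{D\phi}{\log(D\phi)}\le4^k\le K .
\end{equation}
For $0\le j\le k$, let $R_j:=R\,4^{-j}(1-\frac1{2k})^j\ge\frac12R\,4^{-j}$ and $\ell_j:=\max\{1,R_j\}$. For $j<k$, we have $R_j\ge2R\,4^{-k}\ge24k\sigma$. Together with $24k\sigma\le1$, this gives
\begin{equation}\label{eq:noise}
3\sigma\ell_j\le R_j/(8k)\qquad(j<k).
\end{equation}

We define a kernel $p_\xi$ for $|\xi|\le\frac14$, together with nominal rewards.
\begin{itemize}
\item The \emph{home} $o$ has a self-loop of nominal reward $\frac12$.
\item The \emph{wells} $s_+,s_-$ each have an action, of nominal rewards $\frac34$ and $\frac14$. It moves to $o$ with probability $1/K$. With probability $1/R$, it redraws the state from $(s_+,s_-)$ with weights $(\frac12+\xi,\frac12-\xi)$. Otherwise it stays.
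\item The \emph{forks} $u_0,\dots,u_k$ have actions $+$ and $-$, of nominal reward $\frac12$ and transition laws $p_j^\pm$. The law $p_0^+$ is uniform on the wells, and $p_0^-$ leads to $o$. For $j\ge1$, $p_j^+$ leads to $u_{j-1}$ and $p_j^-$ leads to $v_{j-1}$.
\item The \emph{mixers} $v_0,\dots,v_{k-1}$ each have an action, of nominal reward $\frac12+R_j/(4\ell_j)$. It follows the law $\frac12(p_j^++p_j^-)$ with probability $1/\ell_j$, and otherwise stays.
\item Each state above has one more action, of nominal reward $0$, that leads to the \emph{gate} $\bot$. For each $s\ne\bot$, the gate has an action of nominal reward $0$ that moves to $s$ with probability $1/(24R)$ and otherwise stays.
\end{itemize}
There are $O(k)$ pairs, and the diameter is at most $1+24R\le D$.

Each mean reward is its nominal value plus $\sigma$ times an independent uniform variable. This variable is uniform on $[-5,5]$ for the first action of $s_+$, and on $[0,1]$ for all other pairs. So $r$ is $\phi$-smooth. We write $M_\xi:=(p_\xi,r)$. The hard instance is $M_0$.

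\subsection{Its Bellman Solution}

Let $e(y)$ be $r(y)$ minus the reward of the home loop. Write $e_\pm$, $e_j^\pm$ and $e(v_j)$ for its values on the actions of the wells, forks and mixers. Take $g$ equal to the home reward and $h(o)=0$, and solve the Bellman equations while ignoring the actions that lead to the gate.

At the wells, subtracting and averaging the two equations gives, with $X:=\frac12(h(s_+)+h(s_-))$,
\begin{equation}\label{eq:well}
h(s_+)-h(s_-)=\frac{e_+-e_-}{1/K+1/R},\qquad
X=K\,\frac{e_++e_-}2+\xi\,\frac KR\big(h(s_+)-h(s_-)\big).
\end{equation}
At the forks and mixers,
\[
h(u_j)=\max_\pm\{e_j^\pm+p_j^\pm h\},\qquad h(v_j)=\ell_je(v_j)+\tfrac12(p_j^++p_j^-)h .
\]
Let $G_j:=e_j^+-e_j^-+(p_j^+-p_j^-)h$ be the advantage of $+$ at $u_j$. Then
\begin{equation}\label{eq:fold}
G_0=X+e_0^+-e_0^-,\qquad G_{j+1}=\tfrac12|G_j|-a_j,
\end{equation}
where $a_j:=\ell_je(v_j)-\frac12(e_j^++e_j^-)-(e_{j+1}^+-e_{j+1}^-)$.

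The same computation gives a fact that holds for arbitrary rewards:
\begin{quote}
$(\ast)$ If a Bellman solution has a greedy policy that never enters the gate, then it satisfies \eqref{eq:well} and \eqref{eq:fold} once $h(o)=0$. If this policy plays $\varsigma_j\in\{+,-\}$ at $u_j$, then $\varsigma_jG_j\ge0$.
\end{quote}

For our rewards, $e_+-e_-\in[\frac14,1]$. Hence
\begin{equation}\label{eq:lever}
R/8\le h(s_+)-h(s_-)\le R,\quad\text{and $X$ is affine in $\xi$ with slope at least }K/8 .
\end{equation}
For $\xi=0$, we have $X=\frac R2(U+U')$, where $U\in[-5,5]$ is the variable of $s_+$ and $U'\in[-2,1]$ does not depend on $U$. In particular, $|X|\le\frac72R$.

We check that $(g,h)$ is a Bellman solution of $M_\xi$ whenever $|X|\le\frac72R$. In that case $|h(s_\pm)|\le4R$. By \eqref{eq:noise}, each level $j<k$ increases $\max|h|$ by at most $R_j/4+\sigma\ell_j\le R_j/2$, and the last fork adds at most $\sigma$. So $|h|\le5R$ outside the gate. The actions of the gate have $e\le\sigma-\frac12\le-\frac{11}{24}$. The Bellman equation at the gate therefore gives $h(\bot)\le-11R+5R$. Thus every action that leads to the gate from another state has a positive gap, as required.

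By Theorem~\ref{thm:tails}(1), $M_0$ almost surely has a strict policy $\pi$. It is greedy for this solution. So it never enters the gate, and it plays $\varsigma_j=\operatorname{sign}(G_j)$ at $u_j$.

\subsection{Many Ties}

Condition on all rewards except the one that involves $U$. This fixes the offsets $a_j$. By \eqref{eq:fold}, $G_k=\Phi(G_0)$ for a fixed function $\Phi$. In $M_0$, the variable $G_0$ is uniform on an interval of length $5R$ that contains $[-R,R]$.

By \eqref{eq:noise}, we have $|a_j-R_j/4|\le\sigma(\ell_j+2)\le R_j/(8k)$. Equivalently,
\[
R_{j+1}\le a_j\le R_j/2-R_{j+1}.
\]
The preimage of $[-R_{j+1},R_{j+1}]$ under $x\mapsto|x|/2-a_j$ thus consists of two symmetric subintervals of $[-R_j,R_j]$ with disjoint interiors.

By induction, $[-R,R]$ contains $2^k$ intervals with disjoint interiors on which $\Phi$ is affine, of slope $\pm2^{-k}$, and onto $[-R_k,R_k]$. Each has length $2^{k+1}R_k\ge R2^{-k}$, and $\Phi$ changes sign at its midpoint. We call these midpoints the \emph{ties}. For $0<t\le R2^{-k-1}$,
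\begin{equation}\label{eq:tube}
\PP(G_0\text{ is within $t$ of a tie})\ge\frac{2^{k+1}t}{5R}.
\end{equation}
Half of the intervals lie in $[0,R]$. Since each has length at least $R2^{-k}$, at least $2^{k-2}$ ties lie in $[R/4,R]$.

\subsection{Proof of Theorem~\ref{thm:fold}}

\paragraph{Distance to degeneracy.}
Let $t:=\min\{\epsilon KR/16,\ R2^{-k-1}\}$, and suppose that $G_0$ is within $t$ of a tie. By \eqref{eq:lever}, some $\xi$ with $|\xi|\le8t/K\le\frac14$ moves $G_0$ onto this tie. In $M_\xi$, we then have $|X|\le R+\sigma$ and $G_k=0$. Both actions at $u_k$ extend to greedy policies with recurrent class $\{o\}$ and bias $h$. So $M_\xi$ is degenerate. Its distance to $M_0$ is $2|\xi|/R\le\epsilon$. By \eqref{eq:tube},
\[
\PP(\ddeg\le\epsilon)\ge\min\{2^kK\epsilon/40,\ 1/5\}.
\]

\paragraph{Blackwell discount factor.}
Let $\lambda:=\min\{\epsilon,2^{-k}/K\}$. With probability at least $2^kK\lambda/1000$, there is a tie $x\ge R/4$ such that
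\begin{equation}\label{eq:right}
0<G_0-x\le\lambda KR/50 .
\end{equation}
We show that $\pi$ is then not $(1-\lambda)$-optimal. Since $\pi$ is the only Blackwell optimal policy, this implies $1-\gbw\le\lambda\le\epsilon$.

Let $\varsigma:=\prod_{j<k}\varsigma_j$. By \eqref{eq:right}, $G_0$ lies in the interval of $x$, so $G_k=\varsigma2^{-k}(G_0-x)$ and $\varsigma_k=\varsigma$.

Suppose that $\pi$ is $(1-\lambda)$-optimal, and let $\tilde h:=V_{1-\lambda}-V_{1-\lambda}(o)$. Lemma~\ref{lem:span} gives $\|\tilde h\|_\infty\le25R$. By \eqref{eq:discount}, $\tilde h$ is the vector of a Bellman solution for the reward $r-\lambda p_0\tilde h$, and $\pi$ is greedy for it. So $(\ast)$ applies to this solution, whose quantities we mark with tildes.

The home reward is unchanged, and every other reward moves by at most $25\lambda R$. Hence $|\tilde a_j-a_j|\le25\lambda R(R_j+4)$. Both solutions have the signs $\varsigma_j$, so \eqref{eq:fold} gives
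\[
\tilde G_{j+1}-G_{j+1}=\tfrac12\varsigma_j(\tilde G_j-G_j)-(\tilde a_j-a_j).
\]
Unrolling this recursion, we obtain
\begin{equation}\label{eq:unroll}
\varsigma2^k\tilde G_k\le(G_0-x)+(\tilde X-X)+25\lambda R\Big(2+\sum_{j<k}2^{j+1}(R_j+4)\Big).
\end{equation}
The last bracket is at most $2+4R+8\sqrt K$, which is below $K/1000$ when $\phi$ is large. So the last term is at most $\lambda KR/40$.

By \eqref{eq:well}, $\tilde X=X-\lambda(K-1)\tilde X$. Since $\lambda K\le1$ and $X\ge R/4-\sigma\ge R/5$,
\[
X-\tilde X=\frac{\lambda(K-1)}{1+\lambda(K-1)}\,X\ge\frac{\lambda KR}{20}.
\]
The right side of \eqref{eq:unroll} is therefore at most $\lambda KR(\frac1{50}-\frac1{20}+\frac1{40})<0$. This contradicts $\varsigma_k\tilde G_k\ge0$. We conclude that
\[
\PP(1-\gbw\le\epsilon)\ge\min\{2^kK\epsilon,1\}/1000 .
\]
Finally, \eqref{eq:k} gives $2^kK\ge c(D\phi)^{3/2}/\sqrt{\log(D\phi)}$, which proves both bounds. \qed

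\subsection{Proof of Theorem~\ref{thm:main}(2)}

We use a standard change of measure \citep{KCG16}. Let $M$ and $M'$ be communicating models with the same reward distributions. Suppose that $\pi$ is the only Blackwell optimal policy of $M$, and that it is not Blackwell optimal in $M'$.

Consider a $\delta$-PC learner with $\PP^M(\tau\le T)\ge\frac12$, and let it play arbitrarily after it stops. The event $\{\tau\le T,\hat\pi=\pi\}$ has probability at least $\frac12-\delta$ in $M$, and at most $\delta$ in $M'$. Let $N_T(y)$ count the visits to $y$ in the first $T$ steps. For $\delta\le\frac1{100}$, the chain rule and the data-processing inequality give
\begin{equation}\label{eq:change}
\sum_y\EE^M[N_T(y)]\,\mathrm{KL}\big(p(y)\,\|\,p'(y)\big)\ge\big(\tfrac12-\delta\big)\log\tfrac1\delta-\log2\ge\tfrac14\log\tfrac1\delta .
\end{equation}
We also use $\mathrm{kl}(\frac12,\frac12+\xi)\le4\xi^2$ for $|\xi|\le\frac14$.

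\paragraph{The case $\phi\ge D$.}
Take the folding model, whose assumptions hold when $D$ is large. Let $t:=\frac52\eta R2^{-k}$. By \eqref{eq:tube}, with probability at least $\eta$, the variable $G_0$ is within $t$ of a tie and distinct from it. By \eqref{eq:lever}, some $\xi$ with
\[
|\xi|\le16t/K=40\eta\,2^{-k}/\phi\le\tfrac14
\]
reflects $G_0$ across this tie. This reverses the sign of $G_k$. By $(\ast)$, $\pi$ is not Bellman optimal in $M_\xi$, hence not Blackwell optimal.

Only the transitions of the wells have changed. By joint convexity, their divergences are at most $4\xi^2/R$. So \eqref{eq:change} and \eqref{eq:k} give
\[
T\ge\frac{R\log(1/\delta)}{16\xi^2}\ge c\,\frac{D^2\phi^3}{\eta^2\log(D\phi)}\log\frac1\delta .
\]

\paragraph{The case $\phi<D$.}
Take three states $u,s_+,s_-$ and let $B:=D/2-1$. The state $u$ has two actions, each leading uniformly to $s_\pm$, with mean rewards uniform on $[0,1/\phi]$. Each state $s_\pm$ has one action, which returns to $u$ with probability $1/B$ and otherwise stays. Their mean rewards $r_+$ and $r_-$ are uniform on $[\frac23,1]$ and $[0,\frac13]$. The diameter is $2B+2=D$.

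With probability at least $\eta$, the two rewards at $u$ are distinct and differ by at most $\eta/\phi$. The Blackwell optimal policy plays the larger one. Build $M'$ by changing the law of the other action to $(\frac12+\xi,\frac12-\xi)$, with $\xi:=4\eta/(B\phi)$. Every Bellman solution of $M'$ has $h(s_+)-h(s_-)=B(r_+-r_-)\ge B/3$. So the modified action is the only greedy one.

Each step enters $u$ with probability at most $1/B$. Hence \eqref{eq:change} gives $4\xi^2(1+T/B)\ge\frac14\log\frac1\delta$. For large $D$, we have $4\xi^2\le\frac18\log\frac1\delta$, and therefore
\[
T\ge\frac{B^3\phi^2}{512\,\eta^2}\log\frac1\delta .
\]

In both cases, a $\delta$-PC learner that stops within $T$ steps with probability at least $\frac12$ must have $T\ge c\,D^2\phi^2(D+\phi)\log(1/\delta)/(\eta^2\log(D\phi))$. Halving $c$ gives the statement. \qed

\end{document}
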